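# Five Days of Memory Make Long-Range Prediction of Momentum–Contrarian Markets PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Aspnes, Fischer, Fischer, Kao, and Kumar introduced a stock market in which each trader alternates, with a fixed period, between following and opposing the trend of the last $k$ days. They proved prediction hard only in a much richer model. They asked for the simplest model in which it is hard, and suggested that deterministic prices might appear random to all efficient algorithms. We address both questions in their two-strategy model.

Given all past prices, the distribution of tomorrow's price is computable in polynomial time. Predicting the direction of the price on a distant day, with that day and the maximum switching period written in binary, is PSPACE-complete for every fixed $k\ge5$. For $k\le4$ the problem is $\oplus$P-hard but lies in the counting hierarchy. So five is the exact threshold unless that hierarchy equals PSPACE.

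Assuming subexponentially secure pseudorandom functions in $\mathrm{NC}^1$, we also construct, for every odd $k\ge5$, markets whose prices, sampled at a quasi-polynomial interval, are computationally indistinguishable from a simple random walk. An unbounded observer predicts all but a vanishing fraction of these prices exactly.

## 1 Introduction

Since Bachelier, the difficulty of forecasting stock prices has usually been explained by randomness. Aspnes, Fischer, Fischer, Kao, and Kumar [1] proposed another explanation: the past may determine the future in a way that no efficient algorithm can exploit.

Their paper has two models. The basic one, called DSMC, has only momentum and contrarian traders, and they studied it by simulation. The general one allows arbitrary strategies, and there they proved next-day prediction hard by writing a circuit into the strategies. They left open how simple a hard market can be. They also raised, without constructing an example, the possibility of a deterministic price graph that appears random.

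Later work has defined market efficiency relative to bounded resources [8], related it to the P versus NP question [11], and discussed it in terms of automata [15]. Simple deterministic rules have also been observed to produce random-looking prices [10, 16]. We know of no earlier hardness or pseudorandomness theorem for the DSMC model.

We show that both phenomena already occur in this model. Next-day prediction from the full price history is easy (Theorem 8). For a distant day, the complexity depends on the number $k$ of days that the traders remember. When the day and the maximum switching period are written in binary, the problem is PSPACE-complete for $k\ge5$ (Theorem 9). For $k\le4$ it lies in the counting hierarchy (Theorem 10). The reason for the threshold is algebraic: the last five price moves can carry an action of the symmetric group $S_5$, while the last four carry only solvable groups.

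We then turn to apparent randomness, assuming subexponentially secure pseudorandom functions in $\mathrm{NC}^1$. For odd $k\ge5$, we build markets whose *closing prices*, taken at a fixed quasi-polynomial interval, are indistinguishable from a simple random walk (Theorem 12). The distinguisher may use time polynomial in the entire lifetime of the market. Nevertheless, an unbounded observer predicts almost every closing price from the earlier ones. The populations in our hardness and pseudorandomness theorems are specially chosen, and we make no such claim about typical populations.

The proofs use Barrington's theorem [2] and its consequences for polynomial space [4, 9]. Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer [13], and related encodings appear in periodic scheduling [5]. Our contributions are the analysis of the trend rule as a finite automaton, and a method for programming that automaton with traders who all start in phase and do nothing but switch periodically.

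Section 2 defines the model. Section 3 studies the automaton, and Section 4 shows how to program it. Section 5 proves the prediction results. Section 6 lists open problems.

## 2 The Market Model

### 2.1 Defining the DSMC Model

We use the model of [1], with days renumbered so that trading starts on day $0$. The parameters are the number $m$ of traders, the memory size $k$, and the maximum switching period $L$. The prices $P_{-k-1},\dots,P_{-1}$ are given. Each trader independently and uniformly chooses an initial strategy, momentum or contrarian, and a period $\ell\in\{2,\dots,L\}$. The list of these choices is the *population*.

**Rule 1 (Switching).** On day $t$, a trader with period $\ell$ uses her initial strategy if $\lfloor t/\ell\rfloor$ is even, and the other strategy if it is odd.

**Rule 2 (Trading).** The *move* of day $t$ is $d_t=\operatorname{sign}(P_t-P_{t-1})\in\{-1,0,1\}$. The *trend* is $d_{t-k}+\dots+d_{t-1}$. Let $\varepsilon_t=1$ if the trend is nonnegative, and $\varepsilon_t=-1$ otherwise. A momentum trader buys one share if $\varepsilon_t=1$ and sells one otherwise. A contrarian does the opposite.

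**Rule 3 (Price Adjustment).** The price changes by $\alpha$ times the excess of buys over sells.

The unit $\alpha$ is immaterial, and we take $\alpha=1/2$. Among the traders of period $\ell$, let $D_\ell$ be the number who start as momentum traders minus the number who start as contrarians. Then

$$P_t-P_{t-1}=\tfrac12\,\varepsilon_tY_t,\qquad Y_t=\sum_{\ell\ge2}D_\ell(-1)^{\lfloor t/\ell\rfloor}.\tag{1}$$

**Lemma 1.** *Let $t\ge1$. Given the initial prices, the prices $P_0,\dots,P_t$ determine, and are determined by, the numbers $D_2,\dots,D_t$ and $\sum_{\ell>t}D_\ell$. Both conversions take polynomial time.*

**Proof.** By (1), the prices and the values $Y_0,\dots,Y_t$ determine each other. We have $Y_0=\sum_\ell D_\ell$ and
$$Y_s-Y_{s-1}=2\sum_{\ell\mid s,\ \ell\ge2}(-1)^{s/\ell}D_\ell .$$
This system is triangular. ∎

### 2.2 Markets as Sums of Waves

The *wave* with *period* $\ell\ge1$ is $\beta_\ell(t)=\lfloor t/\ell\rfloor\bmod2$. A *wave sum* is a function $Z=c+\sum_\ell c_\ell\beta_\ell$ with integer coefficients. Its *weight* is $|c|+\sum_\ell|c_\ell|$.

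A wave sum whose periods are all at least $2$ defines a population. Take $D_\ell=-c_\ell$, and add traders with net count $D_\infty=2c+\sum_\ell c_\ell$ whose period exceeds the time horizon under consideration. This uses $\sum_\ell|D_\ell|+|D_\infty|$ traders, which is at most twice the weight. Up to the horizon it gives

$$P_t-P_{t-1}=\varepsilon_tZ(t).\tag{2}$$

## 3 Markets as Finite Automata

The *window* on day $t$ is $(d_{t-k},\dots,d_{t-1})$. Give day $t$ the letter $\mathsf M$, $\mathsf C$, or $\mathsf O$ according as $Y_t$ is positive, negative, or zero. The move $d_t$ is then $\varepsilon_t$, $-\varepsilon_t$, or $0$, respectively. So the windows are the states of a finite automaton $\mathcal A_k$ over these three letters. Words and permutations act from left to right.

### 3.1 Storing Information in the Trend

A string $c\in\{-1,1\}^{k+1}$ is *balanced* if its sum is $0$ or $-1$. The market *rests at* $c$ if its window is $c$ without the first entry.

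**Lemma 2.** *Suppose that the market rests at a balanced string $c$.*

1. *The word $\mathsf C^{k+1}$ produces the moves $c$, so the market again rests at $c$.*
2. *If $c_{j+1}=-c_j$, then after $\mathsf C^{j-1}\mathsf M\mathsf C^{k+1-j}$ the market rests at $c$ with entries $j$ and $j+1$ exchanged.*

**Proof.** If the window consists of all entries of a balanced string except $c_j$, then the trend is negative when $c_j=1$ and nonnegative when $c_j=-1$. So $\mathsf C$ produces $c_j$, which proves the first claim. In the second claim, $\mathsf M$ produces $-c_j$. From then on the same observation applies to the exchanged string. ∎

**Lemma 3.** *Let $k'>k$. Append $k'-k$ zeros to an initial window of $\mathcal A_k$, and insert $\mathsf O^{k'-k}$ after every $k+1$ letters of a word. On the original letters, $\mathcal A_{k'}$ makes the same moves as $\mathcal A_k$.*

**Proof.** The $k'$ letters preceding any original letter consist of $k$ original letters and $k'-k$ inserted ones, with the initial window treated in the same way. So the two trends agree by induction. ∎

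### 3.2 Memory Five Carries All Permutations of Five States

In $\mathcal A_5$, consider the words
$$r=\mathsf C^3\mathsf O^2,\qquad g=\mathsf C^3\mathsf M\mathsf C^4\mathsf O\mathsf C^4\mathsf O^2,\qquad h=\mathsf C^2\mathsf M\mathsf C^2\mathsf O\mathsf M\mathsf C^3\mathsf O^2 .$$
Table 1 numbers seven windows. It lists the moves that these words produce and the window in which they end. Each move can be checked by adding the five moves before it.

| Window | $r$ | $g$ | $h$ |
|---|---|---|---|
| 1: `++-00` | `-++00` → 2 | `-+++---+0+---00` → 7 | `-+-+-0+--+00` → 3 |
| 2: `-++00` | `--+00` → 3 | `--+-++--0-++-00` → 1 | `---++0+---00` → 7 |
| 3: `--+00` | `+--00` → 4 | `+---+++-0--++00` → 2 | `+-+--0-++-00` → 1 |
| 4: `+--00` | `++-00` → 1 | not needed | `+++--0+-+-00` → 6 |
| 5: `+-+00` | `-+-00` → 6 | `-+--++-+0--+-00` → 6 | `-++--0+-+-00` → 6 |
| 6: `-+-00` | `+-+00` → 5 | `+-++--+-0+--+00` → 3 | `+--+-0-+-+00` → 5 |
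| 7: `---00` | `++-00` → 1 | not needed | not needed |

*Table 1. Three words acting in $\mathcal A_5$.*

Let $\Omega=\{1,2,3,5,6\}$, and identify $S_5$ with the permutations of $\Omega$. For $z\in\Omega$, let $x_1,x_2,x_3$ be the nonzero entries of window $z$. For $k\ge5$, define the balanced string
$$c^z=\bigl(-(x_1+x_2+x_3),\,x_1,\,x_2,\,x_3,\,-1,\,1,\,-1,\,1,\dots\bigr)$$
of length $k+1$. The strings $c^1$ and $c^5$ begin with $-1$, while $c^3$ and $c^6$ begin with $1$.

**Lemma 4.** *Let $k\ge5$. For every $\pi\in S_5$ there is a word that takes the market from rest at $c^z$ to rest at $c^{z\pi}$ for all $z\in\Omega$. The word begins with $\mathsf C$, and its length is a multiple of $k+1$.*

**Proof.** By Table 1, the word $hr^2$ acts on $\Omega$ as $(5\;6)$, and $u=gr^2hr^2$ acts as $(1\;2\;3\;6)$. The words $u^j(hr^2)^3u^{12-j}$ with $0\le j\le3$ have lengths divisible by $6$. They act as the four transpositions that move $5$, and these generate $S_5$.

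By Lemma 3, every $\pi$ is therefore realized in $\mathcal A_k$ on the windows $(x_1,x_2,x_3,0,\dots,0)$, by a word of length divisible by $k+1$. Put $\mathsf C^4\mathsf O^{k-3}$ before this word and $\mathsf C^{k+1}$ after it. By Lemma 2, the prefix turns rest at $c^z$ into the corresponding window. From the window of any $z$, the suffix first produces the first four entries of $c^z$. The trend then alternates between $0$ and $-1$, which produces the remaining entries. ∎

### 3.3 Memory Four Carries Only Solvable Groups

**Lemma 5.** *Every group contained in the transition monoid of $\mathcal A_4$ is solvable.*

**Proof.** Such a group acts faithfully on the image $\Sigma$ of its identity element. We may assume that the group is nontrivial and that $|\Sigma|\ge5$. Represent its elements by words of length at least $4$. Every prefix of a product of these words is injective on $\Sigma$.

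*Removing zeros.* Along such a product, the trajectories starting in $\Sigma$ have their zeros in the same places. Two zeros would leave only four possible windows, so every window has at most one zero. Replacing a single zero by $-1$ does not affect whether the trend is nonnegative. We may therefore work in $\{-,+\}^4$ and let $\mathsf O$ append $-$.

*Reducing to ten states.* Group the sixteen windows into the ten classes of Table 2, where `*` is either sign. The letter $\mathsf C$ maps $a_i$ to $a_{i+1}$ and $b_i$ to $b_{i+1}$, with indices modulo $5$. The other letters act as shown. Two windows in one class coincide after any two letters, so the elements of $\Sigma$ lie in distinct classes. We now regard $\Sigma$ as a set of classes.

| Class | $a_0$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $b_0$ | $b_1$ | $b_2$ | $b_3$ | $b_4$ |
|---|---|---|---|---|---|---|---|---|---|---|
| Windows | `*---` | `---+` | `**++` | `*++-` | `++--` | `--+-` | `*+-+` | `+-+-` | `-+--` | `+--+` |
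| $\mathsf M$ | $a_0$ | $b_0$ | $a_2$ | $b_1$ | $b_4$ | $b_3$ | $a_2$ | $b_1$ | $a_0$ | $a_2$ |
| $\mathsf O$ | $a_0$ | $b_0$ | $a_3$ | $a_4$ | $a_0$ | $b_3$ | $b_2$ | $b_3$ | $a_0$ | $b_0$ |

*Table 2. The reduced automaton for $k=4$.*

The images of $\mathsf M$ and $\mathsf O$ are the lists
$$I_{\mathsf M}=(a_0,b_4,a_2,b_0,b_1,b_3),\qquad I_{\mathsf O}=(a_0,a_3,a_4,b_0,b_2,b_3).$$

If all our words are powers of $\mathsf C$, the group is cyclic. Otherwise some word acting as the identity on $\Sigma$ has the form $uv$, where $u$ ends in $\mathsf M$ or $\mathsf O$. Replace $\Sigma$ by $\Sigma u$ and each word $w$ by $vwu$. This gives an isomorphic permutation group. Now $\Sigma$ lies in the list named by the last letter of $u$, and every word is a product of *steps* $\mathsf C^j\mathsf M$ and $\mathsf C^j\mathsf O$. Table 3 gives the entrywise image of each list under each step.

| $j$ | $I_{\mathsf M}\mathsf C^j\mathsf M$ | $I_{\mathsf M}\mathsf C^j\mathsf O$ | $I_{\mathsf O}\mathsf C^j\mathsf M$ | $I_{\mathsf O}\mathsf C^j\mathsf O$ |
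|---|---|---|---|---|
| 0 | $a_0a_2a_2b_3a_2a_0$ | $a_0b_0a_3b_3b_2a_0$ **(5)** | $a_0b_1b_4b_3b_1a_0$ | $a_0a_4a_0b_3b_3a_0$ |
| 1 | $b_0b_3b_1a_2b_1a_2$ | $b_0b_3a_4b_2b_3b_0$ | $b_0b_4a_0a_2a_0a_2$ | $b_0a_0a_0b_2a_0b_0$ |
| 2 | $a_2a_2b_4b_1a_0b_3$ **(5)** | $a_3b_2a_0b_3a_0b_3$ | $a_2a_0b_0b_1a_2b_3$ **(5)** | $a_3a_0b_0b_3b_0b_3$ |
| 3 | $b_1b_1a_0a_0a_2a_2$ | $a_4b_3a_0a_0b_0b_2$ **(5)** | $b_1b_0a_2a_0b_3a_2$ **(5)** | $a_4b_0a_3a_0b_3b_2$ **(6)** |
| 4 | $b_4a_0b_0a_2b_3b_1$ **(6)** | $a_0a_0b_0b_0b_3b_3$ | $b_4a_2b_1a_2a_2b_1$ | $a_0a_3a_4b_0b_2b_3$ **(6)** |

*Table 3. Images with five or six distinct entries are marked.*

*Finding a fixed point.* Only the eight marked steps can occur. If only steps marked (6) occur, they stay within one list and generate a cyclic group.

Otherwise $|\Sigma|=5$, and after each step the current set omits one entry of the current list. Call this entry the *hole*. In each list, call the first and second entries *partners*, and likewise the third and fourth. The steps marked (6) map partners to partners. The five steps marked (5), read row by row, leave the holes $a_4,b_0,b_4,a_3,b_4$, each of which has a partner. Some word contains such a step and returns to $\Sigma$. Hence the hole of $\Sigma$ has a partner, and so does every later hole.

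Before a step marked (5), the hole must be one of the two entries that the step merges. In the same order as above, the partner of that hole is mapped to $b_0,a_2,a_0,a_0,a_0$. In each case this is the partner of the new hole. Thus the group fixes the partner of the hole of $\Sigma$. It embeds in $S_4$ and is solvable. ∎

## 4 Programming a Market

To use Lemma 4, we must feed chosen words to the automaton at chosen times, and feed it $\mathsf C$ on all other days. The difficulty is that each period supplies a single wave, whose phase we cannot choose. We obtain other phases by restricting attention to an arithmetic progression.

### 4.1 From Waves to Residues

Let $X\ge10$ be an integer. Let $\mathcal P$ be a set of odd primes, each at most $X$, with $\sum_{p\in\mathcal P}1/p\le1/20$. A *modulus* is a positive integer $N\le X$ whose prime factors lie in $\mathcal P$.

**Lemma 6.** *There are integers $0\le\tau_0<G$, with $G$ divisible by no prime of $\mathcal P$, that have the following property. Given a function $f_N:\mathbb Z/N\mathbb Z\to\{-X,\dots,X\}$ for each modulus $N$, there is a wave sum $\Phi$ of weight $X^{O(1)}$ such that*
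$$\Phi(\tau)=\sum_Nf_N(\tau)\ \text{ if }\tau\equiv\tau_0\pmod G,\qquad \Phi(\tau)\le-X\ \text{ otherwise.}$$
*All of these objects are computable in time $X^{O(1)}$. We may require either that (a) all periods are $X^{O(1)}$, or that (b) $G\le2^{O(\log^2X)}$.*

**Proof.** Choose a prime $p_*\in(2X,4X)$. Let $\mathcal G$ be the set of integers in $[1,40X^3]$ with no prime factor in $\mathcal P\cup\{p_*\}$. It contains at least nine tenths of that interval.

*Step 1: multipliers.* We construct a set $\mathcal W$ of $X^{O(1)}$ products of elements of $\mathcal G$. It contains $1$ and meets every invertible class modulo $Np_*$, for every modulus $N$.

For (a), take $\mathcal W=\mathcal G$. An invertible class has $10X$ consecutive members in $[1,40X^3]$. A prime $p$ divides at most $10X/p+1$ of them, so at most $2X+1$ of them lie outside $\mathcal G$.

For (b), we use subset products, in the manner of Erdős and Rényi [6]. Let $\chi$ be a nonprincipal Dirichlet character modulo some $Np_*$. Its sum over $[1,40X^3]$ has absolute value at most $4X^2$. So its mean over $\mathcal G$ has absolute value at most $2/9$. By Cauchy–Schwarz, the mean of $|1+\chi(x)|/2$ over $\mathcal G$ is at most $\sqrt{11/18}<0.8$. There are at most $4X^3$ such characters in all. We can therefore greedily choose $x_1,\dots,x_s\in\mathcal G$, with $s=O(\log X)$, so that
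$$\sum_\chi\ \prod_{i=1}^s\frac{|1+\chi(x_i)|}2<1 .$$
By orthogonality of characters, every invertible class contains a subset product of the $x_i$. Let $\mathcal W$ consist of these products.

Let $\Lambda$ be the least common multiple of $\mathcal W$. Let $H$ be the least power of two that is at least $p_*$ and at least $\max\mathcal W$. Put $G=H\Lambda p_*$. In case (b), $G\le2^{O(\log^2X)}$.

*Step 2: selecting the progression.* The waves $\beta_{2^iW}(\tau)$ with $2^i<H$ are the binary digits of $\lfloor\tau/W\rfloor\bmod H$. They all vanish exactly when $\tau\bmod HW<W$. For $W=1$ this says that $H\mid\tau$. Given that, for any other $W\le H$ it says that $HW\mid\tau$. So requiring these waves to vanish for all $W\in\mathcal W$ says exactly that $\tau=H\sigma$ with $\Lambda\mid\sigma$.

For such $\tau$, we have $\lfloor\tau/p_*\rfloor\bmod H=\lfloor H(\sigma\bmod p_*)/p_*\rfloor$. This is an injective function of $\sigma\bmod p_*$. By prescribing the waves $\beta_{2^ip_*}$ with $2^i<H$, we can therefore also require $\sigma\equiv1\pmod{p_*}$.

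Let $E(\tau)$ be the number of violated requirements. It is a nonnegative wave sum, and it vanishes on exactly one class $\tau_0$ modulo $G$.

*Step 3: shifting the phase.* Fix a modulus $N$. For $b\in\mathbb Z/p_*\mathbb Z$, let $\phi_b$ be $1$ if the fractional part $\{\sigma/N+b/p_*\}$ is at least $1/2$, and $0$ otherwise. On the progression, each $\phi_b$ equals a wave. For $b=0$, that wave is $\beta_{HN/2}$. For $b\ne0$, choose $W\in\mathcal W$ with $W^{-1}\equiv p_*+bN\pmod{Np_*}$. Since $\sigma/W$ is an integer,
$$\frac{\sigma/W}{Np_*}\equiv\frac{\sigma(p_*+bN)}{Np_*}\equiv\frac\sigma N+\frac b{p_*}\pmod1 .$$
So $\phi_b=\beta_{HWNp_*/2}$ on the progression.

Given a residue $\rho$ modulo $N$, choose $b$ with $\{\rho/N+b/p_*\}\in[\frac12-\frac1{p_*},\frac12)$. The difference $\phi_{b+1}-\phi_b$ is $1$ when the fractional part lies in this interval, $-1$ when it lies in the translate by $1/2$, and $0$ otherwise. Since $N$ is odd, distinct residues give points that are at least $1/(2N)>1/p_*$ apart modulo $1/2$. Hence $\phi_{b+1}-\phi_b$ is the indicator of $\sigma\equiv\rho\pmod N$.

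Because $H$ is invertible modulo $N$, this yields the indicator of every class of $\tau$ modulo $N$. So some wave sum $F$ of weight $w=X^{O(1)}$ equals $\sum_Nf_N$ on the progression. Take $\Phi=F-(w+X)E$. ∎

### 4.2 Reductions from Schedules to Markets

Fix $k$, a multiple $B$ of $2(k+1)$, and finitely many *patterns* $w_1,\dots,w_A\in\mathbb Z^B$, indexed from $0$. These are constants in what follows. *Block* $\tau$ consists of the days $B\tau,\dots,B\tau+B-1$.

An *$n$-condition* on an integer $i$ is a conjunction of constraints, each depending on the residues of $i$ modulo at most three primes from $(n,2n)$.

**Lemma 7.** *Given a sufficiently large $n$ and mutually exclusive $n$-conditions $\Gamma_1,\dots,\Gamma_A$, we can compute in polynomial time a multiple $R$ of $B$, depending only on $n$, and a wave sum $Z$ of weight $n^{O(1)}$ with periods at least $2$. Call the days $iR,\dots,(i+1)R-1$ round $i$. Then the following hold.*

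1. *If $i$ satisfies $\Gamma_a$, then $Z$ takes the values $w_a$ on one block of round $i$.*
2. *On all other days, $Z$ is negative.*

*We may require either that (a) all periods are $n^{O(1)}$, or that (b) $R\le2^{O(\log^2n)}$.*

In the first case we say that round $i$ *plays* $w_a$.

**Proof.** We first build a fixed wave sum that exhibits every pattern up to an additive constant. Choose distinct primes $q_*$ and $q_{a,j}$, for $1\le a\le A$ and $1\le j<B$. Take them greater than $B$, with reciprocals summing to at most $1/40$. Let $Q$ be their product, and define
$$V=\sum_{a,j}(-1)^{j+1}(w_{a,j}-w_{a,j-1})\bigl(\beta_{q_{a,j}}-q_*\beta_{q_*q_{a,j}}\bigr).\tag{3}$$
The terms with $q_*$ are needed only for Lemma 11.

Let $r_a$ be the class of $\tau$ modulo $Q$ in which $q_{a,j}\mid B\tau+j$ for every $j$, and all other prime factors of $Q$ divide $\tau$. These classes are distinct. In a block $\tau\equiv r_a$, the wave $\beta_{q_{a,j}}$ changes only at offset $j$. It changes by $(-1)^{j+1}$, because $(B\tau+j)/q_{a,j}$ has the parity of $j$. All other waves in (3) are constant on the block. Since $V$ repeats every $2Q$ days and $B$ is even, there is a constant $v_a$ with
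$$V(B\tau+j)=w_{a,j}+v_a\qquad(\tau\equiv r_a\bmod Q,\ \ 0\le j<B).$$

Now use Lemma 6 with $X=n^4$. Let $\mathcal P$ consist of the prime factors of $Q$ and the primes in $(n,2n)$. Their reciprocals sum to at most $1/20$ for large $n$. Put $R=BGQ$, and let $s_a\in[0,Q)$ satisfy $\tau_0+Gs_a\equiv r_a\pmod Q$. The *slot* of $a$ in round $i$ is the block $\tau_0+G(Qi+s_a)$.

Let $C$ exceed all values $|V(t)|$ and $|w_{a,j}|$. On the progression, we prescribe $\Phi$ as follows. At the slot of $a$ in round $i$, it is $-v_a$ minus $C$ times the number of constraints of $\Gamma_a$ that $i$ violates. At the other blocks of the progression, it is $-C$.

This function has the form required by Lemma 6. Indeed, on the progression, $\tau\bmod Q$ determines whether $\tau$ is a slot of $a$. If $D$ is a product of at most three primes from $(n,2n)$, then $\tau\bmod QD$ also determines $i\bmod D$. We merge the constraints of $\Gamma_a$ that involve the same primes, so the functions $f_N$ are bounded by a constant.

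Finally, let $Z(t)=V(t)+\Phi(\lfloor t/B\rfloor)$. This is a wave sum, because $\beta_\ell(\lfloor t/B\rfloor)=\beta_{B\ell}(t)$. It equals $w_a$ on a slot whose condition holds, and it is negative everywhere else. ∎

## 5 Predicting the Market

For a fixed memory size $k$, the *long-range prediction problem* is:

- **Input:** $m$ in unary, $L$ and a day $T$ in binary, and a price history $P_{-k-1},\dots,P_t$ of positive probability.
- **Question:** Is $\Pr[P_T>P_{T-1}\mid P_{-k-1},\dots,P_t]>1/2$?

In the *known-population* version, the input consists of the initial prices, the population, and $T$, with numbers in binary. The question is whether $P_T>P_{T-1}$.

### 5.1 An Easy Case: The Next Day

**Theorem 8.** *Given all prices before day $t\ge2$, the conditional distribution of $P_t$ can be computed exactly in time polynomial in $m$, $\log L$, and the size of the history.*

**Proof.** By Lemma 1, the history fixes $D_2,\dots,D_{t-1}$ and $\sum_{\ell\ge t}D_\ell$. It remains to find the conditional distribution of $D_t$.

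Divide the periods into the classes $\{2\},\dots,\{t\}$ and $\{\ell>t\}$. Each of the $2m+1$ candidate values of $D_t$ fixes the net count $\Delta_i$ of every class $i$. Let $p_i$ be the probability that a trader chooses class $i$ and starts as a momentum trader. The probability of these net counts is $m!$ times the coefficient of $x^m$ in
$$\prod_i\ \sum_{a,b\ge0,\ a-b=\Delta_i}\frac{(p_ix)^{a+b}}{a!\,b!}.$$
Compute this coefficient for each candidate and normalize. ∎

### 5.2 A Hard Case: A Distant Day, with Memory at Least Five

We use the following consequence of Barrington's theorem, due to Cai and Furst [4]. Fix a language in PSPACE and a 5-cycle $\zeta$. There is a polynomial-time function $\pi(x,y)\in S_5$, with $y$ ranging over the binary strings of some polynomial length, that has the following property. The product of the $\pi(x,y)$, in lexicographic order of $y$, is $\zeta$ if $x$ is in the language and the identity otherwise.

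**Theorem 9.** *For every fixed $k\ge5$, both versions of long-range prediction are PSPACE-complete. The first version remains hard when the conditional probability is promised to be within $2^{-m}$ of $0$ or $1$.*

**Proof.** A known population can be simulated up to day $T$ in polynomial space. For the first version, enumerate all populations and count. So both problems are in PSPACE.

For hardness, choose $\zeta$ with $1\zeta=3$. Given $x$, build a circuit of fan-in two with input $y$. For each $\pi\in S_5$, let it have a gate that is true exactly when $\pi(x,y)=\pi$. Let $y_1,\dots,y_v$ be the values of its inputs, followed by the values of its gates. We may assume that $v$ is large.

*Encoding assignments as rounds.* Let $n=v^3$. Choose $v$ disjoint groups of $v$ primes each from $(n,2n)$. Let $\Pi_j>4^v$ be the product of group $j$, and let $\Pi=\prod_j\Pi_j$. Multiply $\Pi/\Pi_j$ by a power of two to obtain
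$$u_j\in[4^{-j}\Pi,\ 2\cdot4^{-j}\Pi).$$
Then $u_j>\sum_{j'>j}u_{j'}$ and $\sum_ju_j<\Pi$. So the map $(y_1,\dots,y_v)\mapsto\sum_jy_ju_j$ embeds $\{0,1\}^v$ into $[0,\Pi)$ in lexicographic order.

The number $u_j$ is nonzero modulo each prime of group $j$, and zero modulo the primes of the other groups. By the Chinese remainder theorem, $i\in[0,\Pi)$ encodes an assignment exactly when, for each $j$, either $i\equiv0$ modulo every prime of group $j$ or $i\equiv u_j$ modulo every such prime. This is a conjunction of constraints on pairs of primes. Moreover, $y_j$ can be read from any one prime of group $j$.

Let $\Gamma_\pi$ say that $i$ encodes an assignment, that every gate is evaluated correctly, and that the gate for $\pi$ is true. These are mutually exclusive $n$-conditions.

*Building the market.* Write the words of Lemma 4 as patterns, using $1,-1,0$ for $\mathsf M,\mathsf C,\mathsf O$. Pad them with entries $-1$ to a common length $B$. Apply Lemma 7(a), start the market at rest at $c^1$, and put $T=R\Pi$.

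By Lemma 2, the blocks on which $Z$ is negative preserve the resting string. The other blocks before day $T$ apply the permutations $\pi(x,y)$, once each and in order. So at the start of day $T$, the market rests at $c^3$ if $x$ is in the language, and at $c^1$ otherwise. Every block begins with the letter $\mathsf C$. Hence the move on day $T$ is the first entry of the resting string, and the price rises exactly when $x$ is in the language. This proves hardness for a known population.

*Revealing the population through prices.* Let $\ell_0=n^{O(1)}$ be the largest period in $Z$. Give as input the history through day $\ell_0$, together with
$$m=\sum_{\ell\le\ell_0}|D_\ell|+|D_\infty|,\qquad L=\ell_0+2^mmT .$$
By Lemma 1, the history fixes every $D_\ell$ with $\ell\le\ell_0$, and it fixes $\sum_{\ell>\ell_0}D_\ell=D_\infty$. The value of $m$ leaves no room for traders who cancel each other. So, up to relabeling, the only uncertainty is in the periods of $|D_\infty|$ traders. These are independent and uniform in $(\ell_0,L]$. With probability at least $1-2^{-m}$ they all exceed $T$, and then the market behaves as constructed. ∎

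### 5.3 An Intermediate Case: Memory at Most Four

The class ModPH is the closure of P under polynomially bounded existential, universal, and modular counting quantifiers. It is contained in the counting hierarchy $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots$.

We use a theorem of Hertrampf, Lautemann, Schwentick, Vollmer, and Wagner [9], which builds on [3]. Suppose that every group in the transition monoid of a fixed finite automaton is solvable. Suppose that an input specifies a word of at most exponential length, whose length and individual letters are computable in polynomial time. Then deciding whether the automaton accepts this word is in ModPH.

**Theorem 10.** *For $1\le k\le4$, long-range prediction is in CH, and its known-population version is in ModPH. Hence neither is PSPACE-hard unless $\mathrm{CH}=\mathrm{PSPACE}$. Both versions are $\oplus$P-hard.*

**Proof.** For a known population, (1) gives the letter of any day in polynomial time. By Lemma 3, we may run these letters on $\mathcal A_4$. Lemma 5 and the theorem above then put the problem in ModPH.

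For the first version, we compare the number of consistent populations for which the price rises on day $T$ with the number for which it does not. This is a PP computation with a ModPH oracle.

For hardness, start at rest at $(-1,1,-1,1,\dots)$. By Lemma 2, each application of $\mathsf C^{k+1}\mathsf M\mathsf C^k$ exchanges the first two entries. Repeat the reduction of Theorem 9 with this single word, playing it once for each satisfying input of a given circuit. The price rises on day $T$ exactly when the number of satisfying inputs is odd. ∎

*Remark.* The class BCPP of [1] coincides with $\mathrm{BPP}_{\mathrm{path}}$, which lies in the polynomial hierarchy [7]. By Toda's theorem [14], every language in it has a randomized reduction to long-range prediction, even for $k=1$.

### 5.4 A Deterministic Market That Appears Random

So far we have controlled only the directions of the moves. To obtain a random walk, we must control the price itself.

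Let $k\ge5$ be odd, so that each $c^z$ has sum zero. Let $\varepsilon^z_t$ be the trend signs of a market that starts at rest at $c^z$ and reads only $\mathsf C$. By Lemma 2, this sequence repeats every $k+1$ days and has mean zero.

**Lemma 11.** *In the construction of Lemma 7, suppose that every pattern permutes the resting strings $c^z$. Consider a round that starts at rest at $c^z$ and plays $w_a$.*

1. *The price change over the round is an integer $\gamma(w_a,z)$ that does not depend on $n$, the conditions, or the round.*
2. *If $w_a$ returns $c^z$ to itself, with trend signs $\varepsilon_0,\dots,\varepsilon_{B-1}$, then*
$$\gamma(w_a,z)=\sum_jw_{a,j}(\varepsilon_j-\varepsilon^z_j).\tag{4}$$
3. *The price change over any initial part of the round is at most $n^{O(1)}$ in absolute value.*

**Proof.** For odd $\ell$, we have $1-2\beta_\ell(t)=(-1)^t(-1)^{t\bmod\ell}$. Suppose also that $\ell$ is coprime to the even number $k+1$. By the Chinese remainder theorem, the mean of $\beta_\ell(t)\varepsilon^z_t$ is then $-1/(2\ell)$ times the mean of $(-1)^t\varepsilon_t^z$. So the two waves in each term of (3) have cancelling contributions. It follows that $V(t)\varepsilon^z_t$ repeats every $(k+1)Q$ days and has mean zero.

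Apply (2). Outside the played block, $\Phi$ contributes nothing over a whole block, because it is constant there and the trend signs sum to zero. Let $c^{z'}$ be the resting string after the played block. The price change over the round is
$$\sum_{t\text{ before}}V(t)\varepsilon^z_t+\sum_jw_{a,j}\varepsilon_j+\sum_{t\text{ after}}V(t)\varepsilon^{z'}_t .$$
The round begins and ends at multiples of $(k+1)Q$, and the position of the played block modulo $(k+1)Q$ depends only on $a$. This proves the first claim.

If $z'=z$, the two outer sums add up to $-\sum_j(w_{a,j}+v_a)\varepsilon_j^z=-\sum_jw_{a,j}\varepsilon^z_j$. This proves (4).

For the last claim, the partial sums of $V(t)\varepsilon^z_t$ are bounded by a constant, and an incomplete block contributes at most $B$ times the weight of $Z$. ∎

Our assumption is the existence of subexponentially secure pseudorandom functions in $\mathrm{NC}^1$, in the following form.

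**Assumption PRF.** There are a constant $\delta>0$ and functions $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$, indexed by keys $\kappa$ of length $\lambda^{O(1)}$, with two properties. A circuit of depth $O(\log\lambda)$ and fan-in two for $f_\kappa$ is computable from $\kappa$ in polynomial time. For large $\lambda$ and a uniform key, no oracle algorithm running in time $2^{\lambda^\delta}$ distinguishes $f_\kappa$ from a random function with advantage greater than $2^{-\lambda^\delta}$.

For example, this follows from subexponential hardness of the decisional Diffie–Hellman problem, by the construction of Naor and Reingold [12].

**Theorem 12.** *Suppose that Assumption PRF holds, and let $k\ge5$ be odd. There are a constant $\eta>0$, a session length $K=2^{O(\log^2\lambda)}$, and a polynomial-time map from keys to DSMC markets with memory $k$, common initial prices, and $\lambda^{O(1)}$ traders. Let $J=2^{\lfloor\log^3\lambda\rfloor}$, and let $\bar P_j=P_{jK-1}$, for $0\le j\le J$, be the closing prices. For large $\lambda$, the following hold.*

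1. *For a uniform secret key, no algorithm running in time polynomial in $JK$ distinguishes the closing prices from a random walk with independent fair steps $\pm\eta$ with advantage greater than $2^{-\lambda^\delta}$.*
2. *An unbounded predictor that sees only the earlier closing prices predicts all but $\lambda^{O(1)}$ of the closing prices exactly.*
3. *Every daily price in these $J$ sessions is within $\lambda^{O(1)}$ of the preceding closing price.*

Thus the graph of all daily prices stays within a polynomial distance of the walk, whose typical excursions are superpolynomial.

**Proof.** We first write a program that evaluates $f_\kappa$ and moves the price by $\pm\eta$ accordingly. An *instruction* plays one of two patterns, depending on one input bit.

*The patterns.* We use the patterns of Lemma 4 for the elements of $S_5$, together with four others. Each of the four returns every $c^z$ to itself, so (4) applies to them. The first is the idle pattern, whose entries are all $-1$. It has $\gamma=0$.

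For the next two, let $s=\mathsf C^4\mathsf M\mathsf C^{k-4}$, which exchanges entries $5$ and $6$ of the resting string. Take the pattern of $s\,\mathsf C^{k+1}s$, and replace the fifth entry of its middle third by $-x$, where $x>0$. The sum (4) has four nonzero terms. They occur at position $6$ of the first third, positions $5$ and $6$ of the middle third, and position $5$ of the last third. Their total is $-2+2x-2-2$. So $x=1$ and $x=5$ give patterns $e_-$ and $e_+$ with $\gamma=-4$ and $\gamma=4$ for every $z$.

For the last one, take two consecutive copies of the pattern for $(5\;6)$. On the first day of the second copy, $\varepsilon_j-\varepsilon_j^z$ is zero for $z\in\{1,2,3\}$ and nonzero for $z\in\{5,6\}$. Changing that entry from $-1$ to $-2$ therefore changes $\gamma$ by a nonconstant function of $z$. So for one of the two variants, which we call $o$, the function $\gamma(o,\cdot)$ is not constant.

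Pad all the patterns with entries $-1$ to a common length. Fix a 5-cycle $\zeta$, and choose $z_0$ with $\gamma(o,z_0\zeta)\ne\gamma(o,z_0\zeta^2)$. The market starts at rest at $c^{z_0}$.

*The program.* Barrington's theorem [2] gives a polynomial-length program of even permutations whose product on input $y$ is $\zeta^{f_\kappa(y)}$. Append one more $\zeta$, so that the product is always a 5-cycle.

Consider an instruction that chooses between $\pi_0$ and $\pi_1$. Write the even permutation $\pi_0^{-1}\pi_1$ as a commutator $aba^{-1}b^{-1}$ in $S_5$. Replace the instruction by five instructions that play
$$\pi_0,\,a,\,a^{-1},\,b,\,b^{-1}\qquad\text{or}\qquad\pi_0,\,a,\,b,\,a^{-1},\,b^{-1},$$
according to the input bit. The resulting program $U$ has the same product, and the multiset of patterns it plays does not depend on $y$.

Now run $U$, then $o$, and then $U$ four more times, with one instruction per round. The market returns to rest at $c^{z_0}$. At each position of $U$, the five runs are at five different resting strings. So together they change the price by
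$$S=\sum_{w\text{ played by }U}\ \sum_{z\in\Omega}\gamma(w,z),$$
which does not depend on $y$. The total price change is
$$S+\gamma\bigl(o,z_0\zeta^{1+f_\kappa(y)}\bigr)=\mu+(-1)^{f_\kappa(y)}\nu .$$
Here $2\mu$ is an integer of polynomial magnitude that is computable from the key, and $\nu\ne0$ is a constant.

Repeat this whole sequence eight times, and cancel $8\mu$ with $|2\mu|$ copies of $e_-$ or $e_+$. The final program restores the resting string and changes the price by exactly $(-1)^{f_\kappa(y)}8\nu$. Put $\eta=8|\nu|$.

*The schedule.* Let $n\ge\lambda$ be a polynomial bound on the length of this program over all keys. Choose distinct primes $p_0,p_1,\dots,p_d\in(n,2n)$, with $d=\lceil\log^2\lambda\rceil$. Pad the program with idle patterns to length $p_0$. Let $y(j)$ list the residues of $j$ modulo $p_1,\dots,p_d$ in binary, padded with zeros to length $\lambda$. Since $p_1\cdots p_d>J$, the inputs $y(0),\dots,y(J-1)$ are distinct.

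Round $i=p_0j+e$, with $0\le e<p_0$, is to execute instruction $e$ on input $y(j)$. Instructions that need no input read a dummy bit of the first residue. For each pattern, the condition that round $i$ plays it is the conjunction, over $1\le l\le d$, of the following constraints: if instruction $e$ reads a bit of $j\bmod p_l$, then it selects this pattern. Each constraint depends only on $i\bmod p_0p_l$. So these are mutually exclusive $n$-conditions.

Apply Lemma 7(b), put $K=p_0R$, and take the horizon to be $JK$. By Lemma 11,
$$\bar P_{j+1}-\bar P_j=(-1)^{f_\kappa(y(j))}\,8\nu .$$

If $f_\kappa$ were a random function, these steps would be independent and fair. A distinguisher for the closing prices thus gives one for $f_\kappa$ with running time $2^{O(\log^3\lambda)}$. This proves the first claim.

For the second claim, predict each step by a majority vote of the keys consistent with the earlier closing prices. Each error at least halves the set of these keys, so the number of errors is at most the key length.

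The third claim follows from Lemma 11, because a session has only $p_0$ rounds. ∎

*Remark.* The observer must be denied some information. By Lemma 1, anyone who sees every daily price learns the wave sum once its longest period has elapsed. Some unproved assumption is also necessary: if $\mathrm P=\mathrm{NP}$, then a key consistent with the closing prices can be found in time polynomial in $JK$.

## 6 Future Research Directions

Our markets include traders who do not switch before the horizon, which is why $L$ is written in binary. Without such traders, $Y_t$ has mean zero and bounded partial sums, and information can no longer be stored during long contrarian stretches. The complexity of long-range prediction with $L$ in unary is open. So is its exact complexity for each $k\le4$, including the case $k=2$ used for the price graphs in [1].

It would be interesting to reduce the session length in Theorem 12 to a polynomial, and to decide whether memory at most four allows pseudorandom closing prices. A harder question is whether a uniformly random DSMC population has closing prices that are difficult to predict.
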